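# Multiple imputation in the bounded functional linear model: adaptation to an unknown reconstruction error and an unknown response mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in the functional linear model when the curves are reconstructed from partial observations and some responses are missing at random. We assume known bounds on the reconstructed curves, the responses and the coefficients, and a reconstruction rule fitted on separate data. We construct a multiple imputation predictor whose risk is at most a universal constant times $\Phi_n+\omega(\lambda)+(\log n)/n$. Here $\Phi_n$ is a sampling error, and $\omega(\lambda)$ is the price of a reconstruction error whose correlation with the reconstructed curve has level $\lambda$. For every law of the reconstructed curve and the response indicator, and for every $\lambda$, we prove a minimax lower bound of order $\Phi_n+\omega(\lambda)$. The predictor knows neither this law nor $\lambda$, and no positivity or eigenvalue condition is required. We also give the exact dependence of the risk on the number of imputations, and explicit minimax rates under polynomial eigenvalue decay.

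## 1 Introduction

The functional linear model with scalar response is one of the basic models of functional data analysis (Ramsay and Silverman, 2005). It reads

$$Y_i=\alpha+\langle\theta,X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the slope $\theta$ and the curves $X_i$ belong to $L^2=L^2([0,1])$.

We consider two kinds of missing data. First, $X_i$ is measured only at grid points of a subset $O_i$ of the domain, and is replaced by a reconstruction $X_i^\star$ (Kraus, 2015; Kneip and Liebl, 2020). Second, $Y_i$ is available only when an indicator $\delta_i$ equals one, and this indicator may depend on the whole curve (Crambes and Henchiri, 2019; Febrero-Bande et al., 2019). Units with $\delta_i=1$ are called respondents. We write $m$ for the number of missing responses and $\rho=\mathbb P(\delta=0)$.

Crambes, Daayeb, Gannoun and Henchiri (CDGH) treat both difficulties together, by deterministic imputation in [CDGH1] and by $q$ random imputations in [CDGH2]. Their criterion, which we keep, is

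$$\mathcal R(\widehat Y_{new})=\mathbb E\big(\widehat Y_{new}-\alpha-\langle\theta,X^\star_{new}\rangle\big)^2 .$$

They take $p\le n^{1/2}$ measurement points, separated eigenvalues of order $k^{-a}$, and $m/n=O(p^{-(a+3)/(4(a+2))})$. Theorem 4.2 of [CDGH2] then states the rate

$$\frac1q\left(p^{-(a-1)/(2(a+2))}+\frac{p^{1/(a+2)}}{n-m}\right).\tag{1.2}$$

For fixed $q$ this is slower than $n^{-1/4}$. It requires a vanishing proportion of missing responses, and no lower bound accompanies it.

Our aim is to find out how much reconstruction and nonresponse really cost, and to attain this cost without knowing either. For bounded models with a separately fitted reconstruction, we obtain the following results.

* One multiple imputation predictor is minimax for every response mechanism and every level of reconstruction error, up to a universal constant and an additive $(\log n)/n$ (Theorem 4.2).
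* The risk has the exact form $\mathcal R_\infty+\mathcal V_n/q$. Only the variance of the random draws is divided by $q$, so the factor $1/q$ in (1.2) cannot hold uniformly in $q$.
* Under polynomial eigenvalue decay, the minimax rate is an explicit function of the lower quantiles of the response probability (Theorem 4.3).
* For Lipschitz curves with independent gaps, a positive fraction of them complete, ridge reconstruction leads to the rate $n^{-a/(a+1)}+p^{-2}+\rho$. The last term disappears if the response probability is bounded below (Corollary 4.4).

Our predictor has the same three stages as that of [CDGH2]: impute, add residuals, refit by principal components. The imputation step is new and the refit is modified, so our upper bounds are not claims about the algorithm of [CDGH2].

Optimal rates for discretely observed curves with complete responses are given by Yan and Yao (2026) and Sphabmixay (2026). Risebrow and Berrett (2026) treat missing vector covariates with unlabelled data. The work closest to ours concerns covariate shift. Our quantity $\Phi_n$ comes from Pathak, Wainwright and Xiao (2024) and Liu et al. (2025); see also Lei, Hu and Lee (2021). Its dual formula and its lower bound by the van Trees inequality follow Liu et al. Their optimal estimator uses both population covariances, and requires errors exactly uncorrelated with the covariate. Ma, Pathak and Wainwright (2023) and Wang (2023) obtain optimal rates over classes of shifts for a correctly specified conditional mean.

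With reconstructed curves, the covariances are unknown, the errors are not conditionally centered, and their correlation with the covariate has unknown size. Handling these three features together is the contribution of this paper.

Section 2 introduces our measure of reconstruction error, and Section 3 defines the predictor. The results are stated in Section 4 and proved in Section 5. The paper contains no numerical study.

## 2 Reconstruction of the covariate

We take the reconstruction rule to be fixed. If it is estimated, this is done on a separate subsample, on which we condition. The data are $(X_i^\star,\delta_i,\delta_iY_i)_{i\le n}$. In $\mathbb H=\mathbb R\oplus L^2$, put

$$Z=(1,X^\star)/\sqrt2,\qquad \beta=\sqrt2\,(\alpha,\theta),\qquad \xi=Y-\langle\beta,Z\rangle,$$

$$\Gamma=\mathbb E(Z\otimes Z),\qquad A=\mathbb E(Z\otimes Z\mid\delta=1),\qquad v=\mathbb E(\xi Z\mid\delta=1).$$

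Here $(x\otimes z)h=\langle z,h\rangle x$. Note that $(1-\rho)A\preceq\Gamma$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. For a positive operator $S$, we write $\|h\|_S^2=\langle h,Sh\rangle$, and $\mu_k(S)$ is its $k$-th largest eigenvalue. A scalar added to an operator stands for a multiple of the identity.

We say that the reconstruction has **defect at most $\lambda$** if

$$\langle v,h\rangle^2\le\lambda\big(\|h\|_A^2+\lambda\|h\|^2\big)\qquad\text{for all }h\in\mathbb H.\tag{2.1}$$

The defect only involves the part of $X-X^\star$ that is correlated with $Z$. It can be zero when a large part of each curve is unpredictable.

Suppose, for instance, that $\mathbb E\|X\|^2<\infty$ and that the design (the set $O$ and the grid) is independent of $(X,\delta,\varepsilon)$. Given the design, let $\mathcal S$ be the closed linear span of $1$ and the variables $X(t)$, $t\in O$. The optimal linear reconstruction $X^\circ$ is defined by letting $\langle g,X^\circ\rangle$ be the projection of $\langle g,X\rangle$ onto $\mathcal S$, for every $g\in L^2$. Let $X_1^\circ$ be the same object under the law of the respondents, and set

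$$e^2=\mathbb E\|X^\star-X^\circ\|^2,\qquad e_1^2=\mathbb E\big(\|X^\star-X_1^\circ\|^2\mid\delta=1\big).$$

We call this situation the *affine setting* if, in addition, every $\langle g,X^\star\rangle$ belongs to $\mathcal S$. Once fitted, the reconstruction of Kneip and Liebl (2020) has this property.

## 3 Multiple regression imputation

### 3.1 Deterministic imputation

Define $T:\mathbb H\to\mathbb R^m$ by

$$Th=n^{-1/2}\big(\langle h,Z_\ell\rangle\big)_{\ell:\,\delta_\ell=0}.$$

We want to estimate $f=T\beta$. The first algorithm uses a block of $\nu$ respondents, relabelled $(Z_j,Y_j)_{j\le\nu}$, and a trial value $t\in(0,1]$ of the defect.

**Algorithm 1 (sequential weights).** Set $D_0=0$. For $j=1,\dots,\nu$:

*Step 1.* Put $M_j=D_{j-1}+T/\nu$.

*Step 2.* Let $R_j$ minimize $\|M_j-R\|_2^2+\nu\|R\|^2$, and put $Q_j=M_j-R_j$.

*Step 3.* Put $B_j=\frac12(Z_j\otimes Z_j+t)$ and $D_j=Q_j-Q_jB_j$.

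Return $\widehat f(t)=\frac12\sum_{j\le\nu}Y_jQ_jZ_j$.

In Step 2, $R_j$ is obtained by capping the singular values $\sigma_i$ of $M_j$ at the level $s$ that solves $\sum_i(\sigma_i-s)_+=\nu s$. The operator $D_j$ records the part of the missing units' curves not yet matched by respondents. Since $Q_j$ depends only on earlier respondents, the errors can be handled by a martingale argument even though they are not centered given $Z_j$.

Balancing weights for a single mean are studied by Hirshberg, Maleki and Zubizarreta (2019). Our recursion is in the spirit of approachability (Blackwell, 1956) and of the drift-plus-penalty method (Neely, 2010).

The second algorithm removes the need to choose $t$. It uses the principle of Lepski (1991) and the median device of Nemirovsky and Yudin (1983). Let $\nu=\lfloor(n-m)/6\rfloor$. If $\nu=0$ or $m=0$, set $\widehat f=0$. Otherwise, form three disjoint pairs of blocks of $\nu$ respondents, in the order of their indices.

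**Algorithm 2 (adaptation).** Carry out Steps 1 to 3 for each pair.

*Step 1.* Let $\widehat A$ be the average of $Z\otimes Z$ over the first block, and put $\widehat\omega(t)=t\|T(\widehat A+t)^{-1/2}\|^2$.

*Step 2.* For $l\ge1$, put $r_l=2^{-l}$. Let $\widehat t_l$ be the largest $t\in[1/n,1]$ with $\widehat\omega(t)\le r_l^2/64$. Let $\mathcal B_l$ be the closed ball of radius $r_l$ around $\widehat f(\widehat t_l)$, computed on the second block. If $\widehat t_l$ does not exist, $\mathcal B_l$ is empty. Let $\mathcal B_0$ be the closed unit ball of $\mathbb R^m$.

*Step 3.* Take the point of smallest norm in the last nonempty intersection $\mathcal B_0\cap\dots\cap\mathcal B_l$.

*Step 4.* Among the three resulting points, let $\widehat f$ be a member of a closest pair.

Only finitely many balls are nonempty, since $\widehat\omega(1/n)>0$. The completed responses are $y_i=Y_i$ if $\delta_i=1$, and $y_i=\sqrt n\,\widehat f_i$ otherwise.

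### 3.2 Estimation from a completed sample

Split the indices into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a half $I$, let $\widehat\Gamma_I$ be the average of $Z_i\otimes Z_i$ over $I$, and let $I'$ be the other half. Let $\widehat k\ge0$ be the smallest minimizer of $\mu_{k+1}(\widehat\Gamma_{I'})+k/n$, and let $\Pi$ project onto the first $\widehat k$ eigenvectors of $\widehat\Gamma_{I'}$. For a response vector $y'$, define

$$b_I(y')=(\Pi\widehat\Gamma_I\Pi+\kappa_I)^{-1}\frac1{|I|}\sum_{i\in I}y_i'\,\Pi Z_i .$$

The penalty $\kappa_I$ is chosen once, from the vector $y$ of Subsection 3.1. It is the smallest number at least $\kappa_0=(\log n)/n$ for which $\|b_I(y)\|\le1$. Finally, $\widehat\beta(y')$ is the average of $b_I(y')$ over the two halves.

### 3.3 Random imputation and prediction

Center the residuals $Y_i-\langle\widehat\beta(y),Z_i\rangle$ of the respondents. For $w=1,\dots,q$, form $y^{(w)}$ by adding to each imputed entry of $y$ an independent uniform draw from these centered residuals. The draws are zero if there is no respondent. The prediction is

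$$\widehat Y_{new}=\frac1q\sum_{w=1}^q\langle\widehat\beta(y^{(w)}),Z_{new}\rangle .$$

We denote its risk by $\mathcal R_q$, and the risk of $\langle\widehat\beta(y),Z_{new}\rangle$ by $\mathcal R_\infty$.

## 4 Theoretical results

### 4.1 Assumptions

**(A.1)** The units $(X_i,X_i^\star,\delta_i,Y_i)$, including the new one, are independent and identically distributed. They satisfy (1.1) with $\mathbb E(\varepsilon\mid X,X^\star,\delta)=0$, and $\rho<1$.

**(A.2)** Almost surely $\|X^\star\|\le1$ and $|Y|\le1$. Moreover, $\alpha^2+\|\theta\|^2\le1/2$.

Assumption (A.1) covers responses missing at random given the whole curve, hidden part included. Any known bounds reduce to (A.2) by rescaling, and (A.2) gives $\|Z\|\le1$, $\|\beta\|\le1$ and $|\xi|\le2$. In [CDGH2], boundedness is assumed for $X$ and $Y$. We impose it on $X^\star$ instead of $X$, and we need the bounds to be known. Our main theorem uses none of their conditions on eigenvalues, eigenfunctions, bandwidths, $p$ or $m$.

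### 4.2 Main results

We begin with bounds on the defect.

**Proposition 4.1.** *Under (A.1) and (A.2), inequality (2.1) holds with*

1. *$\lambda=\mathbb E(\|X-X^\star\|^2\mid\delta=1)$, for any reconstruction;*
2. *$\lambda=e_1^2$, in the affine setting;*
3. *$\lambda=8(e^2+\rho)$, in the affine setting with $\rho\le1/2$.*

For positive operators $S$ (trace class) and $J$ (bounded), define

$$\Phi(S,J)=\sup_\Omega\ \operatorname{tr}\Big\{S\,\Omega^{1/2}\big(1+\Omega^{1/2}J\Omega^{1/2}\big)^{-1}\Omega^{1/2}\Big\}.$$

The supremum is over positive operators $\Omega$ of finite rank and trace at most one. Set

$$\Phi_n=\Phi\big(\Gamma,n(1-\rho)A\big),\qquad \Phi_n^0=\min_{k\ge0}\Big\{\mu_{k+1}(\Gamma)+\frac kn\Big\},$$

$$\omega(\lambda)=\lambda\|\Gamma^{1/2}(A+\lambda)^{-1/2}\|^2=\sup\big\{\|h\|_\Gamma^2:\ \|h\|_A^2+\lambda\|h\|^2\le\lambda\big\}.$$

These quantities depend only on the law $P$ of $(X^\star,\delta)$. The function $\omega$ is a modulus of continuity in the sense of Donoho (1994). Let $\mathcal M(P,\lambda)$ be the set of models that satisfy (A.1), (A.2) and (2.1), and in which $(X^\star,\delta)$ has law $P$.

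**Theorem 4.2.** *There are universal constants $c,C>0$ such that the following holds for every law $P$ with $\|X^\star\|\le1$ and $\rho<1$, and for all $n\ge2$, $q\ge1$ and $\lambda>0$.*

*(a) In every model of $\mathcal M(P,\lambda)$,*

$$\mathcal R_q=\mathcal R_\infty+\frac{\mathcal V_n}q,\tag{4.1}$$

*where $\mathcal V_n$ does not depend on $q$, and*

$$\mathcal R_\infty\le C\Big(\Phi_n+\omega(\lambda)+\frac{\log n}n\Big),\qquad 0\le\mathcal V_n\le C\Big(\Phi_n^0+\frac{\log n}n\Big),\qquad\Phi_n^0\le4\Phi_n.$$

*(b) Every predictor based on the data and on $X^\star_{new}$, possibly randomized and possibly depending on $P$ and $\lambda$, satisfies*

$$\sup_{\mathcal M(P,\lambda)}\mathcal R\ \ge\ c\big(\Phi_n+\omega(\lambda)\big).$$

*This remains true if the supremum is restricted to models in which $\varepsilon$ is independent of $(X,X^\star,\delta)$ and $\mathbb E(\|X-X^\star\|^2\mid\delta=1)\le\lambda$.*

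The logarithmic term is $O(\Phi_n)$ whenever $\mu_k(\Gamma)$ decreases at most exponentially. In that case, not knowing $P$ and $\lambda$ costs only a constant factor, and $q=1$ already attains the minimax rate.

Identity (4.1) uses only that the fit is linear in the centered draws. It therefore also holds for the algorithm of [CDGH2] with a fixed number of components. The risk of that algorithm decreases to the risk of deterministic imputation as $q\to\infty$.

To obtain explicit rates, let $\pi=\mathbb P(\delta=1\mid X^\star)$. Fix $a\ge1$, $L\ge1$ and a nondecreasing function $G:(0,\infty)\to[0,1]$. Let $\mathcal P$ be the set of laws $P$ as above such that

$$\mu_{k+1}(\Gamma)\le Lk^{-a}\quad(k\ge1),\qquad\mathbb P\big(\pi<G(u)\big)\le u\quad(u>0).$$

**Theorem 4.3.** *For $n\ge2$ and $\lambda>0$, the minimax risk over $\bigcup_{P\in\mathcal P}\mathcal M(P,\lambda)$ equals*

$$\psi_n=1\wedge\inf_{k\ge1}\left\{k^{-a}+\frac1n\sum_{j=1}^k\frac1{G(jk^{-a})}+\frac\lambda{G(k^{-a})}\right\}$$

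*up to factors depending only on $a$ and $L$, with the convention $1/0=\infty$. The predictor of Section 3 attains this order for every $q\ge1$.*

Optimizing over $k$ gives the following orders, each capped at one. In the last three rows the constants also depend on $\gamma$.

| Response mechanism | Order of $\psi_n$ |
|---|---|
| $\pi\ge\pi_0$ | $(n\pi_0)^{-a/(a+1)}+\lambda/\pi_0$ |
| $\mathbb P(\pi<t)\le t^\gamma$, $\gamma>1$ | $n^{-a\gamma/((a+1)\gamma+a-1)}+\lambda^{\gamma/(\gamma+1)}$ |
| $\mathbb P(\pi<t)\le t$ | $\sqrt{(\log n)/n}+\sqrt\lambda$ |
| $\mathbb P(\pi<t)\le t^\gamma$, $0<\gamma<1$ | $n^{-\gamma/(\gamma+1)}+\lambda^{\gamma/(\gamma+1)}$ |

The two kinds of missing data thus interact: small response probabilities turn the defect $\lambda$ into $\lambda^{\gamma/(\gamma+1)}$. Exponents of $n$ of the form in the second row appear in upper bounds for importance weighting with known weights (Gogolashvili et al., 2023).

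We finally return to concrete reconstructions. By the *grid setting* we mean the following situation.

* We have $\sup_t|X(t)|\le1$, and $x=p^{-1/2}(X(t_j))_{j\le p}$ with $t_j=(j-\frac12)/p$.
* We observe $x_O$, where $O\subset\{1,\dots,p\}$ is independent of $(X,\delta,\varepsilon)$ and is the whole grid with probability at least $c_0>0$.
* A separate sample of at least $c_0n/2$ complete vectors is available. Its empirical second moment matrix, plus $\kappa_0$, is denoted $\widehat\Sigma$.
* We use the ridge reconstruction $x^\star=\widehat\Sigma_{\cdot O}\widehat\Sigma_{OO}^{-1}x_O$, as in Kraus (2015), and set $X^\star=\iota x^\star/\max(1,\|x^\star\|)$. Here $\iota x$ interpolates the values $\sqrt p\,x_j$ linearly and is constant outside $[t_1,t_p]$.
* Responses attached to incomplete curves are treated as missing.

Put $s_p^2=\mathbb E\|X-\iota x\|^2$. For paths with a common Lipschitz constant, $s_p^2=O(p^{-2})$.

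**Corollary 4.4.** *Assume (A.1) and (A.2). Let $X$ be centered, with covariance eigenvalues at most $Lk^{-a}$ for some $a>1$. The following bounds hold uniformly in $q\ge1$.*

1. *In the affine setting with $\rho\le1/2$, $\ \mathcal R_q=O(n^{-a/(a+1)}+e^2+\rho)$.*
2. *In the affine setting with $\mathbb P(\delta=1\mid X)\ge\pi_0>0$, $\ \mathcal R_q=O(n^{-a/(a+1)}+e_1^2)$.*
3. *In the grid setting with $\rho\le1/2$, $\ \mathcal R_q=O_{\mathbb P}(n^{-a/(a+1)}+s_p^2+\rho)$. If instead $\mathbb P(\delta=1\mid X)\ge\pi_0>0$, the bound holds without the term $\rho$.*

*In item 3, $\delta$ and $\rho$ refer to the original responses, and $O_{\mathbb P}$ refers to the separate sample.*

**Remark 4.5.** For fixed $q$ and $p=n^{\eta_1}$ with $0<\eta_1\le1/2$, the quantity $n^{-a/(a+1)}+p^{-2}$ is smaller than (1.2) by a power of $n$, for every $a>1$. Under the restriction on the missing proportion in [CDGH2], the same is true of $\rho$ when $a<5$.

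Without positivity, the term $\rho$ cannot be removed for any $a$. Indeed, let $X=X^\star$ be the constant function $\pm1$ with probability $\rho/2$ each, and zero otherwise. Let $\delta=0$ exactly when $X\ne0$. Then $\Phi_n\ge\rho/2$, and Theorem 4.2(b) applies.

## 5 Proofs

Unless stated otherwise, $C$ is a universal constant that may change from line to line.

### 5.1 Two preliminary lemmas

**Lemma 5.1.**

*(i) If $T^*T=S$, then $\Phi(S,J)=\min_V\{\|T-VJ^{1/2}\|^2+\|V\|_2^2\}$.*

*(ii) If $S\preceq xS'+y$ with $x,y\ge0$, then $\Phi(S,J)\le x\Phi(S',J)+y$.*

*(iii) $\Phi$ is nonincreasing in $J$. Moreover, $\Phi(S,xJ)\le(1+1/x)\Phi(S,J)$ for $x>0$, and $\Phi(S,J)\le2\Phi(S,J+A)$.*

*(iv) If $\|h\|\le1$, then $\|h\|_S^2\le(1+\|h\|_J^2)\Phi(S,J)$.*

*(v) We have $\Phi_n^0\le4\Phi_n$ and $\omega(1/n)\le2\Phi_n$. For $\lambda\le1$, $\omega(\lambda)\ge\lambda/3$.*

*Proof.* (i) The objective is the supremum over $\Omega$ of

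$$\|(T-VJ^{1/2})\Omega^{1/2}\|_2^2+\|V\|_2^2 .$$

This expression is affine and continuous in $\Omega$, and convex and weakly lower semicontinuous in $V$. Comparison with $V=0$ shows that all minimizations can be restricted to the weakly compact ball $\|V\|_2\le\|T\|$. The minimax theorem of Sion (1958) therefore allows us to exchange the minimum and the supremum. For fixed $\Omega$, completing the square in $V$ gives the trace that defines $\Phi$.

(ii) The operator multiplying $S$ in the definition of $\Phi$ is positive and has trace at most one.

(iii) Inversion reverses the operator order, and $\Omega^{1/2}A\Omega^{1/2}\preceq1$.

(iv) Take $\Omega=h\otimes h$.

(v) Write $\mu_j=\mu_j(\Gamma)$. Use $(1-\rho)A\preceq\Gamma$, and take for $k\Omega$ the projection onto the first $k$ eigenvectors of $\Gamma$. This gives

$$\Phi_n\ge\sum_{j\le k}\frac{\mu_j}{k+n\mu_j}\ge\frac12\min\Big(\mu_k,\frac kn\Big).$$

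Let $k$ be the largest index with $\mu_k\ge k/n$, or zero if there is none. Applying the bound at $k$ and $k+1$ gives $k/n\le2\Phi_n$ and $\mu_{k+1}\le2\Phi_n$. The second claim follows from (iv). For the third, test the supremum defining $\omega$ along $h=(1,0)$, for which $\|h\|_\Gamma^2=\|h\|_A^2=1/2$. ∎

**Lemma 5.2.** *Let $z_1,\dots,z_N$ be independent copies of a vector of norm at most one in a separable Hilbert space. Let $\Sigma$ and $\widehat\Sigma_0$ be their population and empirical second moment operators. There is a function $\tau\ge0$ of these vectors such that*

$$\widehat\Sigma_0\preceq4\Sigma+\tau,\qquad\Sigma\preceq4\widehat\Sigma_0+\tau,\qquad\mathbb E\tau\le C\frac{\log(2N)}N .$$

*Proof.* Write $z_i=z_i'+z_i''$, where $z_i'$ is the projection onto the first $d=N^2$ eigenvectors of $\Sigma$, or all of them if there are fewer. Let $S'$ and $S''$ be the empirical second moments of the two parts, and let $\Sigma'=\mathbb ES'$. Then

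$$\widehat\Sigma_0\preceq2S'+2S'',\qquad S'\preceq2\widehat\Sigma_0+2S'',\qquad\Sigma'\preceq\Sigma\preceq\Sigma'+1/d.$$

The number $N\|S''\|$ is the norm of the Gram matrix of the $z_i''$. Its diagonal entries are at most one. The expected sum of squares of its other entries is at most $N^2\sum_{j>d}\mu_j(\Sigma)^2\le1$. Hence $\mathbb E\|S''\|\le2/N$.

For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $M$, Tropp (2012, Corollary 3.3) gives

$$\mathbb E\operatorname{tr}e^{H+M}\le\operatorname{tr}e^{H+\log\mathbb Ee^M}.$$

On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Thus $\log\mathbb Ee^{z'\otimes z'}\preceq2\Sigma'$ and $\log\mathbb Ee^{-z'\otimes z'}\preceq-\Sigma'/2$. Applying Tropp's inequality $N$ times yields

$$\mathbb E\operatorname{tr}e^{N(S'-2\Sigma')}\le d,\qquad\mathbb E\operatorname{tr}e^{N(\Sigma'/2-S')}\le d.$$

Let $\tau_1$ and $\tau_2$ be the positive parts of the largest eigenvalues of $S'-2\Sigma'$ and $\Sigma'/2-S'$. By Jensen's inequality, each has mean at most $\log(1+d)/N$. It suffices to take $\tau=2\tau_1+2\tau_2+4\|S''\|+1/d$. ∎

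### 5.2 The imputation error

Let $\mathbb E_0$ and $\mathbb P_0$ denote conditioning on all the indicators and on the reconstructed curves of the nonrespondents. Under this conditioning $T$ and $\nu$ are fixed, and the respondents are independent copies of $(Z,Y)$ given $\delta=1$. Put

$$S=T^*T,\qquad\Psi=\Phi(S,\nu A/2),\qquad\omega_T(t)=t\|T(A+t)^{-1/2}\|^2 .$$

Both $\omega_T$ and $\widehat\omega$ are continuous and nondecreasing. In the next two lemmas, $\nu\ge1$ and $m\ge1$.

**Lemma 5.3.** *If the defect is at most $t\in(0,1]$, there is a deterministic $b\in\mathbb H$ such that*

$$\|Tb-f\|^2\le4\omega_T(t),\qquad\mathbb E_0\|\widehat f(t)-Tb\|^2\le C\Psi .$$

*Proof. Step 1: an energy inequality.* Let $B=(A+t)/2=\mathbb E_0B_j$. Both $B$ and $B_j$ lie between $0$ and the identity. By Lemma 5.1(i) and (iii), we can write

$$T=VB^{1/2}+F,\qquad\|F\|^2+\|V\|_2^2/\nu\le\Psi.$$

Set $d_j=\mathbb E_0\|D_j\|_2^2$ and $g_j=\mathbb E_0\|Q_jB^{1/2}\|_2^2$, with $Q_0=0$. Since $(1-B_j)^2\preceq1-B_j$ and $Q_j$ is independent of $B_j$,

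$$d_j+g_j\le\mathbb E_0\|Q_j\|_2^2 .$$

Comparing $R_j$ with the candidate $F/\nu$ in Algorithm 1 gives

$$\|Q_j\|_2^2+\nu\|R_j\|^2\le\|D_{j-1}+VB^{1/2}/\nu\|_2^2+\|F\|^2/\nu .$$

The expectation of the cross term on the right is

$$\frac2\nu\,\mathbb E_0\big\langle Q_{j-1}B^{1/2}(1-B),V\big\rangle_2\le\frac2\nu\sqrt{g_{j-1}}\,\|V\|_2\le\frac{g_{j-1}}2+\frac{2\|V\|_2^2}{\nu^2}.$$

Consequently,

$$d_j+g_j+\nu\,\mathbb E_0\|R_j\|^2\le d_{j-1}+\frac{g_{j-1}}2+\frac{3\|V\|_2^2}{\nu^2}+\frac{\|F\|^2}\nu .$$

Summing over $j$, we obtain

$$d_\nu+\frac12\sum_jg_j+\nu\sum_j\mathbb E_0\|R_j\|^2\le3\Psi.\tag{5.1}$$

*Step 2: the vector $b$.* Put $b=\beta+(A+t)^{-1}(v-t\beta)$, so that $(A+t)b=\mathbb E(YZ\mid\delta=1)$. By (2.1), $\|(A+t)^{-1/2}v\|\le\sqrt t$. Also $\|(A+t)^{-1/2}t\beta\|\le\sqrt t$. Hence $\|b-\beta\|^2_{A+t}\le4t$. This gives the first claim, and $\|b\|\le3$.

*Step 3: a martingale.* Summing the relations $D_j=D_{j-1}+T/\nu-R_j-Q_jB_j$ gives

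$$T=D_\nu+\sum_jR_j+\sum_jQ_jB_j.$$

Therefore

$$\widehat f(t)-Tb=\sum_jQ_j\eta_j-\Big(D_\nu+\sum_jR_j\Big)b,\qquad\eta_j=\tfrac12Y_jZ_j-B_jb .$$

By Step 2, $\eta_j$ equals $\frac12(Y_j-\langle b,Z_j\rangle)Z_j$ minus its mean. The first sum is thus a martingale. Since $|Y_j-\langle b,Z_j\rangle|\le4$, its second moment is at most

$$4\sum_j\mathbb E_0\|Q_jZ_j\|^2\le8\sum_jg_j.$$

The second moment of the other term is at most $18\big(d_\nu+\nu\sum_j\mathbb E_0\|R_j\|^2\big)$. We conclude by (5.1). ∎

**Lemma 5.4.** *For every $t>0$, $\ \mathbb E_0\widehat\omega(t)\le3\omega_T(t)+12\Psi$.*

*Proof.* Lemma 5.1(i), with $J=\nu(A+t)$, provides a decomposition

$$T=K(A+t)+F,\qquad\|F\|^2+\|K(A+t)^{1/2}\|_2^2/\nu\le\Psi .$$

Let $W=K(\widehat A-A)$. As $\|Z\|\le1$, we have $\mathbb E_0\|W\|_2^2\le\|KA^{1/2}\|_2^2/\nu$. Hence $\|F\|^2+\mathbb E_0\|W\|^2\le\Psi$.

Put $g=\sqrt t\,\|K(A+t)^{1/2}\|$. Then $t\|K\|\le g\le\sqrt{\omega_T(t)}+\|F\|$, and

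$$t\|K(\widehat A+t)K^*\|\le g^2+t\|W\|\|K\|\le(g+\|W\|)^2 .$$

Since $T=K(\widehat A+t)-W+F$, it follows that

$$\sqrt{\widehat\omega(t)}\le\sqrt{\omega_T(t)}+2\|F\|+2\|W\| .$$

Square and take expectations. ∎

**Lemma 5.5.** *If the defect is at most $\lambda\in[1/n,1]$, then*

$$\mathbb E\|\widehat f-f\|^2\le C\big(\Phi_n+\omega(\lambda)+\kappa_0\big).$$

*Proof.* Put $\Xi=\Psi+\omega_T(\lambda)$. We first show that

$$\mathbb E_0\|\widehat f-f\|^2\le C\Xi.\tag{5.2}$$

This is trivial if $m=0$, and follows from Lemma 5.1(iv) if $\nu=0$. Otherwise, fix a pair of blocks. We claim that, for every $l\ge1$,

$$\mathbb P_0(f\notin\mathcal B_l)\le C\Xi/r_l^2.\tag{5.3}$$

We may assume $r_l^2\ge32\Psi$.

*The level is not too small.* By Lemma 5.4 and Markov's inequality, $\widehat\omega(\lambda)\le r_l^2/64$ except with probability at most $C\Xi/r_l^2$. On this event, $\widehat t_l$ exists and $\widehat t_l\ge\lambda$.

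*The level is not too large.* We show that, except with probability at most $32\Psi/r_l^2$, we have $\omega_T(\widehat t_l)\le r_l^2/16$ whenever $\widehat t_l$ exists. There is nothing to prove if $\omega_T(1)<r_l^2/16$. Otherwise, let $t$ be the smallest point of $[1/n,1]$ with $\omega_T(t)\ge r_l^2/16$. Since $T$ has finite rank, there is an $h$ with

$$\|h\|_{A+t}^2=t,\qquad\|Th\|^2=\omega_T(t).$$

In particular, $\|h\|\le1$ and $\|h\|_A^2\le t$. Lemma 5.1(iv) gives $r_l^2/16\le(1+\nu t)\Psi$, so $\nu t\ge r_l^2/(32\Psi)$.

The variance of $\|h\|_{\widehat A}^2$ is at most $t/\nu$. By Chebyshev's inequality, $\|h\|^2_{\widehat A+t}\le2t$ except with probability at most $1/(\nu t)$. On this event $\widehat\omega(t)\ge r_l^2/32$, which forces $\widehat t_l<t$, as required.

*The ball covers $f$.* The two preceding events depend only on the first block. When both hold, apply Lemma 5.3 to the second block at level $\widehat t_l$. Then $\|Tb-f\|\le r_l/2$, and $\|\widehat f(\widehat t_l)-Tb\|\le r_l/2$ except with probability at most $C\Psi/r_l^2$. This proves (5.3).

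Since $\|T\|\le1$, we always have $f\in\mathcal B_0$. If $f\in\mathcal B_0\cap\dots\cap\mathcal B_l$, the point produced in Step 3 of Algorithm 2 is within $2r_l$ of $f$. Summing (5.3) over the levels up to $l$, we see that the error of this point exceeds $x$ with probability at most $C\Xi/x^2$, for every $x>0$.

The three points are independent under $\mathbb P_0$. If two of them are within $x$ of $f$, each member of a closest pair is within $3x$ of $f$. Thus

$$\mathbb P_0\big(\|\widehat f-f\|>3x\big)\le3(C\Xi/x^2)^2,$$

and integration gives (5.2).

It remains to average $\Xi$. Lemma 5.2, applied to all $n$ curves, gives $S\preceq4\Gamma+\tau$ with $\mathbb E\tau\le C\kappa_0$. Hence

$$\Xi\le4\Phi(\Gamma,\nu A/2)+4\omega(\lambda)+2\tau .$$

Let $N=n-m$. Since $\nu/2+1\ge(N+1)/12$, Lemma 5.1(iii) gives

$$\Phi(\Gamma,\nu A/2)\le2\Big(1+\frac{12n(1-\rho)}{N+1}\Big)\Phi_n .$$

Finally, $N$ is binomial, so $\mathbb E(N+1)^{-1}\le\{(n+1)(1-\rho)\}^{-1}$. ∎

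### 5.3 Proof of Theorem 4.2(a)

*The deterministic part.* If $\lambda>1$, then $\omega(\lambda)\ge1/3$, while $\mathcal R_\infty\le4$. If $\lambda<1/n$, Lemma 5.1(v) allows us to replace $\lambda$ by $1/n$. We may thus assume $\lambda\in[1/n,1]$.

By convexity, it suffices to treat one half $I$. Note that both halves have at least $n/3$ elements. Let $\tau$ and $\tau'$ be given by Lemma 5.2 for $I$ and $I'$. By the definition of $\widehat k$,

$$\mu_{\widehat k+1}(\widehat\Gamma_{I'})+\frac{\widehat k}n\le4\Phi_n^0+\tau',\qquad\|\beta-\Pi\beta\|_\Gamma^2\le4\mu_{\widehat k+1}(\widehat\Gamma_{I'})+\tau'.\tag{5.4}$$

Write $y_i=\langle\Pi\beta,Z_i\rangle+d_i+\delta_i\xi_i$, where

$$d_i=\langle\beta-\Pi\beta,Z_i\rangle+(1-\delta_i)\big(y_i-\langle\beta,Z_i\rangle\big).$$

Put $\overline{d^2}=|I|^{-1}\sum_{i\in I}d_i^2$. The projection $\Pi$ is independent of the units in $I$. Therefore (5.4) and Lemma 5.5 give

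$$\mathbb E\,\overline{d^2}\le2\,\mathbb E\|\beta-\Pi\beta\|_\Gamma^2+6\,\mathbb E\|\widehat f-f\|^2\le C\big(\Phi_n+\omega(\lambda)+\kappa_0\big).$$

By the choice of $\kappa_I$, the vector $b_I(y)$ minimizes

$$|I|^{-1}\sum_{i\in I}(y_i-\langle b,Z_i\rangle)^2+\kappa_0\|b\|^2$$

over the unit ball of the range of $\Pi$. Put $h=b_I(y)-\Pi\beta$, so that $\|h\|\le2$, and put $\widehat v=|I|^{-1}\sum_{i\in I}\delta_i\xi_iZ_i$. Comparison with $\Pi\beta$ yields

$$\|h\|_{\widehat\Gamma_I}^2\le2\kappa_0+4\overline{d^2}+4\langle\widehat v,h\rangle .$$

Let $U$ be the supremum of $\langle\widehat v-\mathbb E\widehat v,g\rangle$ over $g$ in the range of $\Pi$ with $\|g\|_\Gamma\le1$. Expansion in a $\Gamma$-orthonormal basis gives $\mathbb E(U^2\mid\Pi)\le4\widehat k/|I|$; directions with $\|g\|_\Gamma=0$ contribute nothing almost surely. Since $\mathbb E\widehat v=(1-\rho)v$, condition (2.1) gives

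$$\langle\widehat v,h\rangle\le(U+\sqrt\lambda)\|h\|_\Gamma+2\lambda .$$

Combine these inequalities with $\|h\|_\Gamma^2\le4\|h\|_{\widehat\Gamma_I}^2+4\tau$ to get

$$\|h\|_\Gamma^2\le C\big(\kappa_0+\tau+\overline{d^2}+U^2+\lambda\big).$$

Taking expectations and using (5.4) and Lemma 5.1(v) proves the bound on $\mathcal R_\infty=\mathbb E\|\widehat\beta(y)-\beta\|_\Gamma^2$.

*The random draws.* Given the data, the vectors $\widehat\beta(y^{(w)})-\widehat\beta(y)$ are independent, identically distributed and centered. This proves (4.1), with $\mathcal V_n=\mathbb E\|\widehat\beta(y^{(1)})-\widehat\beta(y)\|_\Gamma^2$.

Each draw has variance at most $4$. With $H=\Pi\widehat\Gamma_I\Pi+\kappa_I$, we have $\Pi\Gamma\Pi\preceq(4+\tau/\kappa_0)H$. The conditional mean of $\|b_I(y^{(1)})-b_I(y)\|_\Gamma^2$ is therefore at most

$$\frac4{|I|^2}\sum_{i\in I}\|H^{-1}\Pi Z_i\|_\Gamma^2\le\frac{4\widehat k}{|I|}\Big(4+\frac\tau{\kappa_0}\Big).$$

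The variables $\tau$ and $\widehat k$ are independent, so (5.4) gives the bound on $\mathcal V_n$. ∎

### 5.4 Proof of Theorem 4.2(b)

Let $\varepsilon$ be independent of $(X^\star,\delta)$, with density $g(x)=30(\frac14-x^2)_+^2$. This density is continuously differentiable, is supported on $[-\frac12,\frac12]$, and has Fisher information $40$.

*The term $\Phi_n$.* We use the van Trees argument (Gill and Levit, 1995). Take $X=X^\star$. Fix $\Omega=\sum_{j\le d}w_j\,u_j\otimes u_j$, with orthonormal $u_j$, $w_j>0$ and $\sum_jw_j\le1$. Draw $\beta=\sum_jb_ju_j$, where the variables $b_j/\sqrt{w_j}$ are independent with density $g$. Then $\|\beta\|\le1/2$ and $|Y|\le1$, so all these models are admissible.

Let $\Gamma_d$, $A_d$ and $\Omega_d$ be the matrices of $\Gamma$, $A$ and $\Omega$ in $(u_j)_{j\le d}$. Projecting a prediction rule in $L^2(P)$ onto the span of the variables $\langle u_j,Z\rangle$ does not increase its loss. It thus suffices to consider losses of the form $\|\widehat b-b\|_{\Gamma_d}^2$.

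The joint density of $b$ and the data is continuously differentiable and compactly supported in $b$. Its score $s$ with respect to $b$ has second moment matrix

$$\mathcal J=40\big(\Omega_d^{-1}+n(1-\rho)A_d\big).$$

For $x\in\mathbb R^d$ with $\mathbb E\langle x,\widehat b-b\rangle^2<\infty$, integration by parts gives $\mathbb E\{\langle x,\widehat b-b\rangle s\}=x$. By the Cauchy–Schwarz inequality, $\mathbb E\langle x,\widehat b-b\rangle^2\ge x^\top\mathcal J^{-1}x$. Summing over the columns of $\Gamma_d^{1/2}$, the Bayes risk is at least $\operatorname{tr}(\Gamma_d\mathcal J^{-1})$. The supremum of this quantity over $\Omega$ is $\Phi_n/40$.

*The term $\omega(\lambda)$.* Choose $h$ with $\|h\|\le1$, $\|h\|_A^2\le\lambda$ and $\|h\|_\Gamma^2\ge\omega(\lambda)/2$. Since $\Gamma$ and $A$ are compact, there is a unit vector $u\in\{0\}\oplus L^2$, orthogonal to $h$, with $\|u\|_\Gamma$ and $\|u\|_A$ as small as we wish. We can thus arrange that $\beta=h/4+u/2=\sqrt2(\alpha,\theta)$ satisfies

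$$\|\beta\|\le1,\qquad\|\theta\|^2\ge\frac18,\qquad\|\beta\|_A^2\le\frac\lambda8,\qquad\|\beta\|_\Gamma^2\ge\frac{\omega(\lambda)}{40}.$$

Consider the model with this parameter and with

$$X=X^\star-\langle\beta,Z\rangle\,\theta/\|\theta\|^2 .$$

Here $Y=\varepsilon$, and $\mathbb E(\|X-X^\star\|^2\mid\delta=1)\le8\|\beta\|_A^2\le\lambda$. By Proposition 4.1, the model is admissible.

The model with parameter zero and $X=X^\star$ gives the same law to the data and to $X_{new}^\star$. The two prediction targets differ by $\langle\beta,Z_{new}\rangle$. One of the two risks is therefore at least $\|\beta\|_\Gamma^2/4\ge\omega(\lambda)/160$. ∎

### 5.5 Proof of Theorem 4.3

Since $G\le1$, $\psi_n$ is at least a constant times $n^{-a/(a+1)}$, so it absorbs $(\log n)/n$. By Theorem 4.2, it suffices to show that $\sup_{P\in\mathcal P}\{\Phi_n+\omega(\lambda)\}$ has the order of $\psi_n$.

*Upper bound.* Both terms are at most one. Fix $k$ with $G(k^{-a})>0$. Put $s=Lk^{-a}$ and $\chi=\mathbf 1\{\pi\ge G(s)\}$, so that $\mathbb P(\chi=0)\le s$. Then $\Gamma\preceq s+A/G(s)$, and

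$$\omega(\lambda)\le s+\lambda/G(s).$$

Let $\Pi_s$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $s$, and let $U=\Gamma^{-1/2}\Pi_sZ$. Then $\|U\|^2\le1/s$, $\mathbb E(U\otimes U)=\Pi_s$ and $\mathbb E\|U\|^2\le k$. Define

$$K=\mathbb E(\delta\chi\pi^{-1}U\otimes Z)=\Pi_s\Gamma^{1/2}-\mathbb E\{(1-\chi)U\otimes Z\}.$$

By the Cauchy–Schwarz inequality, the last operator has norm at most $\sqrt s$. Hence $\|\Gamma^{1/2}-K\|\le2\sqrt s$.

Let $J=n(1-\rho)A$. For each coordinate $U_i$ of $U$, the same inequality gives

$$(Kh)_i^2\le n^{-1}\,\mathbb E(\chi U_i^2/\pi)\,\|h\|_J^2 .$$

By the Riesz theorem, $K=VJ^{1/2}$ for some $V$ with

$$n\|V\|_2^2\le\mathbb E\frac{\chi\|U\|^2}\pi\le\int_0^{1/G(s)}\min\Big\{k,\frac{\mathbb P(\pi<1/x)}s\Big\}\,dx .$$

For $x$ in the range of integration, let $i(x)\ge1$ be the number of indices $j\le k$ with $1/G(js)>x$. If $i(x)<k$, then $1/x\le G((i(x)+1)s)$, so the integrand is at most $i(x)+1$. In all cases it is at most $2i(x)$. Lemma 5.1(i) now gives

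$$\Phi_n\le4s+\frac2n\sum_{j\le k}\frac1{G(js)} .$$

Since $G$ is nondecreasing and $L\ge1$, the upper bound follows.

*Lower bound.* Fix $k$, and put $s=k^{-a}$ and $\pi_j=G(js)$. Take orthonormal functions $\phi_1,\dots,\phi_k$. Let $X^\star$ equal each of $\pm\phi_j$ with probability $s/4$, and zero otherwise. Let the response probability be $\pi_j$ at $\pm\phi_j$, and one at zero. Then $\rho\le1/2$, and

$$\mathbb P(\pi<G(u))\le\frac s2\,\#\{j:js<u\}\le u.$$

The vectors $(1,0)$ and $(0,\phi_j)$ diagonalize $\Gamma$ and $A$. On $(0,\phi_j)$, the eigenvalue of $\Gamma$ is $s/4$ and that of $(1-\rho)A$ is $\pi_js/4$. Hence this law belongs to $\mathcal P$.

If $\pi_1=0$, then $\Phi_n\ge s/4$. Otherwise, put $H=\sum_{j\le k}1/\pi_j$, and take $\Omega$ with eigenvalue $1/(\pi_jH)$ on $(0,\phi_j)$. Testing also $\omega$ along $(0,\phi_1)$, we find

$$\Phi_n\ge\frac{Hs/4}{H+ns/4},\qquad\omega(\lambda)\ge\frac{\lambda s/4}{\pi_1s/2+\lambda}.$$

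In both cases,

$$\Phi_n+\omega(\lambda)\ge\frac18\min(k^{-a},\Theta_k),\qquad\Theta_k=\frac1n\sum_{j\le k}\frac1{G(jk^{-a})}+\frac\lambda{G(k^{-a})}.$$

Choose the smallest $k$ with $\Theta_k\ge k^{-a}$, which exists since $\Theta_k\ge k/n$. If $k=1$, the bound is at least $\psi_n/8$. If $k>1$, then $\psi_n\le2(k-1)^{-a}\le2^{a+1}k^{-a}$. ∎

### 5.6 Proofs of Proposition 4.1 and Corollary 4.4

*Proof of Proposition 4.1.* Let $\zeta=\langle\theta,X-X^\star\rangle$. By (A.1), $\zeta=\mathbb E(\xi\mid X,X^\star,\delta)$. Hence $|\zeta|\le2$ and $v=\mathbb E(\zeta Z\mid\delta=1)$. The Cauchy–Schwarz inequality gives item 1.

In the affine setting, $\langle\theta,X-X_1^\circ\rangle$ is orthogonal to $\langle h,Z\rangle$ under the law of the respondents. We may thus replace $\zeta$ by $\langle\theta,X_1^\circ-X^\star\rangle$, which gives item 2.

For item 3, orthogonality under the full law gives

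$$(1-\rho)\langle v,h\rangle=\mathbb E\{\langle\theta,X^\circ-X^\star\rangle\langle h,Z\rangle\}-\mathbb E\{(1-\delta)\zeta\langle h,Z\rangle\}.$$

The right side is at most $e\|h\|_\Gamma+2\rho\|h\|$ in absolute value. Since $\Gamma\preceq A+\rho$ and $\rho\le1/2$,

$$|\langle v,h\rangle|\le2e\|h\|_A+5(e^2+\rho)\|h\| .$$

Squaring gives (2.1) with $\lambda=8(e^2+\rho)$. ∎

*Proof of Corollary 4.4.* Constants may now depend on $a$, $L$, $\pi_0$ and $c_0$. Suppose that the probability of being a respondent is bounded below, and that

$$\Gamma\preceq L'(A+\eta),\qquad\mu_{k+1}(A)\le L'(k^{-a}+\eta)\quad(k\ge1),\tag{5.5}$$

for some $L'\ge1$ and $\eta\ge0$. Taking for $\sqrt N\,V$ a spectral projection of $A$ in Lemma 5.1(i) gives $\Phi(A,NA)\le\mu_{k+1}(A)+k/N$. Also $\omega(\lambda)\le L'(\lambda+\eta)$. Lemma 5.1(ii) and Theorem 4.2 then yield

$$\mathcal R_q\le CL'^2\big(n^{-a/(a+1)}+\eta+\lambda\big).$$

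It remains to check (5.5) and to bound the defect. Write $\Gamma_X=1\oplus\operatorname{Cov}(X)$, so that $\mu_{k+1}(\Gamma_X)\le Lk^{-a}$.

*Item 1.* Orthogonal projections reduce second moments, so $\Gamma\preceq\Gamma_X+e^2$. Moreover, $A\preceq2\Gamma$ and $\Gamma\preceq A+\rho$. Take $\eta=e^2+\rho$ and $\lambda=8\eta$.

*Item 2.* Here $\Gamma\preceq A/\pi_0$. The projection argument under the law of the respondents gives $A\preceq\Gamma_X/\pi_0+e_1^2$. Take $\eta=\lambda=e_1^2$.

*Item 3.* Let $\Sigma=\mathbb E(xx^\top)$. Apply Lemma 5.2 to the separate sample, and put $\Lambda=4+\tau/\kappa_0=O_{\mathbb P}(1)$. Then $\Sigma\preceq\Lambda\widehat\Sigma$ and $\widehat\Sigma\preceq\Lambda(\Sigma+\kappa_0)$. For every $O$,

$$\mathbb E(x^\star x^{\star\top}\mid O)\preceq\Lambda\,\widehat\Sigma_{\cdot O}\widehat\Sigma_{OO}^{-1}\widehat\Sigma_{O\cdot}\preceq\Lambda\widehat\Sigma\preceq\Lambda^2(\Sigma+\kappa_0).$$

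The interpolation basis functions are nonnegative, sum to one, and have integral $1/p$. By Jensen's inequality, $\|\iota\|\le1$. Let $\Gamma_p$ be the second moment operator of $Z_p=(1,\iota x)/\sqrt2$. Since $x$ is centered, we obtain

$$\Gamma\preceq2\Lambda^2(\Gamma_p+\kappa_0).$$

The respondents are now the units with $\delta=1$ and a complete curve, which occur with probability at least $c_0(1-\rho)$. For these units $Z=Z_p$, so

$$A=\mathbb E(Z_p\otimes Z_p\mid\delta=1)\preceq(\Gamma_X+s_p^2)/(1-\rho).$$

By Proposition 4.1, the defect is at most $s_p^2/(1-\rho)$. Finally, $\Gamma_p\preceq A+\rho$ in general, and $\Gamma_p\preceq A/\pi_0$ under positivity. Thus (5.5) holds with $L'=O_{\mathbb P}(1)$ and $\eta=\kappa_0+s_p^2+\rho$, and the term $\rho$ can be omitted under positivity. ∎

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

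[CDGH1] Crambes, C., Daayeb, C., Gannoun, A. and Henchiri, Y. Functional linear model with partially observed covariate and missing values in the response. HAL hal-03083293.

[CDGH2] Crambes, C., Daayeb, C., Gannoun, A. and Henchiri, Y. Multiple imputation in the functional linear model with partially observed covariate and missing values in the response. HAL hal-03610015.

Crambes, C. and Henchiri, Y. (2019). Regression imputation in the functional linear model with missing values in the response. *J. Statist. Plann. Inference* 201.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Febrero-Bande, M., Galeano, P. and González-Manteiga, W. (2019). Estimation, imputation and prediction for the functional linear model with scalar response with responses missing at random. *Comput. Statist. Data Anal.* 131.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

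Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M. and Filippone, M. (2023). When is importance weighting correction needed for covariate shift adaptation? Preprint.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *Ann. Statist.* 48.

Kraus, D. (2015). Components and completion of partially observed functional data. *J. R. Stat. Soc. B* 77.

Lei, Q., Hu, W. and Lee, J. D. (2021). Near-optimal linear regression under distribution shift. arXiv:2106.12108.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Liu, Y., Zhang, H., Chen, Q. and Fang, C. (2025). Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047.

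Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Sphabmixay, S. (2026). Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

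Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
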